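\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbbm 1}
\newcommand{\la}{\lambda}
\newcommand{\N}{\mathcal N}
\newcommand{\us}{\mathcal U}
\newcommand{\Dk}{\mathcal D}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\psorm}{p_{\mathrm{SORM}}}
\numberwithin{equation}{section}

\title{Sharp dimension thresholds for geometry-informed\\ rare-event estimation in a limited number of rounds}
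\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the dimension $d$ can be, relative to the rarity parameter $\la$, if a Gaussian rare-event probability is to be estimated from $R$ batches of model evaluations. The events have a single nondegenerate instanton, which is given together with the boundary Hessian. Their boundaries are $C^k$, $k\ge4$, their geometric constants are uniform in $d$, and $\sqrt\la\le d\le\alpha_0\la$ for a small constant $\alpha_0$. In the worst case, GeoIS and every other importance sampler built from these data need $\exp(cd^2/\la)$ samples. We show that replacing the average of the weights by four cumulants of the log-weights gives vanishing relative error at polynomial cost for all $d\ll\la^{3/4}$. For $C^4$ boundaries this range is optimal: when $d\gg\la^{3/4}$, every one-batch method needs $\exp(cd^2/\la)$ evaluations in the worst case. For any fixed $R$, with $q=(k-1)^{R-1}$, the optimal cost is polynomial for $d\ll\la^{1-1/(kq)}$ and is $\exp\Theta(\la(d/\la)^{2q})$ for $d\gg\la^{1-1/(kq)}$. When $d$ is a small multiple of $\la$, polynomial cost is achievable with $\log_{k-1}\log\la+\mathcal O(1)$ batches and no fewer. The algorithms use only membership tests. The lower bounds hold even if each evaluation returns all derivatives of the boundary.
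\end{abstract}

\section{Introduction}
Let $p$ be the probability that a standard Gaussian vector in $\R^{d+1}$ lies in an event at distance $\sqrt\la\gg1$ from the origin. If the event has a unique closest point, the \emph{instanton}, then the second-order reliability method (SORM) approximates $p$ by
\begin{equation}\label{sorm}
\psorm=\bar\Phi(\sqrt\la)\,(\det H)^{-1/2}.
\end{equation}
Here $\bar\Phi$ is the standard normal tail function and $H$ records the curvature of the boundary at the instanton~\cite{breitung}. For uniformly smooth boundaries, the relative error is $\mathcal O(d^2/\la)$ when $d^2\lesssim\la$, and this bound is tight~\cite{KKrare}.

Wang, Katsevich, and Tong~\cite{geois} turn the same geometric information into an importance sampler, GeoIS. Their localized bound on its relative mean-squared error with $N$ samples has the form $e^{Cd^2/\la}/N$. Sampling thus extends the tractable range from $d^2\ll\la$ to $d^2\lesssim\la$, but the scale $d\asymp\sqrt\la$ does not move. Yet the conditional law stays concentrated at the instanton for all $d\ll\la$. We ask what can be learned about $p$ in the wide range between these two scales.

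\paragraph{Rounds of sampling.}
An attractive feature of GeoIS is that, once the instanton and Hessian are known, all evaluation points are drawn in advance. The model solves can then run in parallel. Cross-entropy methods such as~\cite{lais} instead use several rounds, refitting the proposal after each, and subset simulation~\cite{aubeck} uses on the order of $\log(1/p)\asymp\la$ levels. There are therefore two questions. Is the factor $e^{Cd^2/\la}$ the price of using a single round? And what does each further round buy? We answer both, in the worst case over the events of the dilation regime of~\cite{geois}.

\paragraph{Prior work in our setting.}
A proposal close to that of GeoIS is analyzed for fixed $d$ in~\cite{li}. The sample size that importance sampling needs with a given proposal is characterized in~\cite{CD}, but that result does not constrain other ways of using the samples. The closest result beyond $d^2\asymp\la$ is that of Katsevich and Katsevich~\cite{KKlog}. For Laplace integrals with an interior minimum and smoothness of even order $k$, they expand the logarithm of the integral in terms of derivatives at the minimizer, with remainder $\mathcal O(\la(d/\la)^{k/2})$. With the four derivatives assumed in~\cite{geois}, this remainder is still $d^2/\la$.

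\paragraph{Our method and theoretical guarantees.}
Our results concern the class $\Dk_k$ of events with a known nondegenerate instanton, a known Hessian, and a $C^k$ boundary, with uniform geometric constants (Definition~\ref{def:class}). They hold for $\sqrt\la\le d\le\alpha_0\la$, where $\alpha_0$ is a small constant.

The first is a simple change to GeoIS. We keep its tangential samples and compute the log-weight of each from the height of the boundary above it. We then report
\begin{equation}\label{intro-est}
\hat p=\psorm\exp\Big(\hat\kappa_1+\frac{\hat\kappa_2}{2}+\frac{\hat\kappa_3}{6}+\frac{\hat\kappa_4}{24}\Big),
\end{equation}
where $\hat\kappa_j$ are the sample cumulants of the log-weights. With $n$ samples, the error in $\log p$ on $\Dk_4$ is $\mathcal O(d^4/\la^3+(d^2/\la)^2/\sqrt n)$; see Theorem~\ref{thm:cum}. So for $d\ll\la^{3/4}$, the sample size drops from exponential in $d^2/\la$ to its fourth power.

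The second is a matching pair of bounds for any number $R$ of rounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Put $q=(k-1)^{R-1}$. Up to constant factors multiplying $d/\la$ and an additive $1/\la$, polynomially many membership tests give
\begin{equation}\label{intro-rate}
\text{error }\ \la\,(d/\la)^{kq}\ \text{ in }\log p,\qquad\text{and doing better on $\Dk_k$ takes }\ \exp\big(\la\,(d/\la)^{2q}\big)\ \text{ tests.}
\end{equation}
The latter budget, times a polynomial, also suffices for an accurate estimate. For $k=4$, the resulting dimension thresholds are $\la^{3/4},\la^{11/12},\la^{35/36},\dots$

\subsection{Theoretical significance}
These results show that the exponential cost of GeoIS on $\Dk_4$ has two different causes. For $\sqrt\la\ll d\ll\la^{3/4}$, it comes from averaging the weights, and a different estimator removes it. For $d\gg\la^{3/4}$, a single batch of polynomial size does not contain the necessary information. In that range the exponent $d^2/\la$ of~\cite{geois} is optimal among all one-round methods.

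They also quantify the value of sampling relative to asymptotics. With the same number of derivatives, one random batch gives the error $\la(d/\la)^k$, which has twice the exponent of the remainder in~\cite{KKlog}. Each further batch multiplies the exponent by $k-1$. Hence a number of rounds of order $\log\log\log(1/p)$ reaches dimensions proportional to $\log(1/p)$.

\paragraph{Our analysis.}
In coordinates where the instanton is at distance one from the Gaussian mean, a GeoIS sample has norm about $\sqrt{d/\la}$. It can be coupled with a sample from the true conditional law at the much smaller distance $\delta\asymp d/\la$. Correcting a displacement $\delta$ by reweighting costs $e^{\la\delta^2}$ samples. Correcting it by Taylor extrapolation leaves an error $\la\delta^k$ in $\log p$. Each round of queries reduces $\delta$ to $\delta^{k-1}$. This explains~\eqref{intro-rate}.

Three steps make this rigorous. First, we show that four cumulants carry out the extrapolation implicitly. With only four derivatives, Taylor's formula for the cumulant generating function does not readily give the needed remainder. We instead compare its derivative with a holomorphic function built from a Langevin path, and gain a last power by parity and the Schwarz lemma. Second, for several rounds we use a variational formula, in which errors in the sampler enter only quadratically. Third, we construct boundaries for which every one of these losses occurs.

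\paragraph{Related techniques.}
Integrating out the normal coordinate goes back to~\cite{HR}. Cumulant estimators are classical in free-energy calculation~\cite{zwanzig,hummer}; our contribution is the remainder bound and its optimality. The multi-round method uses the F\"ollmer drift and its variational formula~\cite{follmer,BD}. Replaying a simulation with fixed noise is the idea behind parallel Picard and Newton methods~\cite{ACV,gonzalez}. The lower bound follows the hidden-direction technique of~\cite{nemirovski,carmon}. Doubly exponential scales occur in lower bounds for Newton-type optimization~\cite{ASS}, and a hidden cap with a radial cutoff is used for Gaussian tilts in~\cite{vence}. For general well-conditioned log-concave sampling, without bounds on higher derivatives, the optimal number of rounds is $\Theta(\log d)$~\cite{dogariu}.

\subsection*{Organization}
Section~\ref{sec:main} states the results, and Section~\ref{sec:regimes} derives the thresholds from them. Sections~\ref{sec:cum}, \ref{sec:upper}, and~\ref{sec:lower} prove the three theorems. Section~\ref{sec:conclude} discusses limitations. Three technical lemmas are proved in the appendix.

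\subsection*{Notation}
We fix an integer $k\ge4$ and a number $M\ge2$. The positive constants $c,C,\alpha_0$, and those hidden in $\lesssim$ and $\mathcal O$, depend only on $k$ and $M$. Tensors carry the operator norm. For a derivative tensor $\nabla^jf$, this equals the largest $j$th directional derivative in absolute value, so the product and chain rules give constants independent of $d$. We write $\us_r=\{y\in\R^d:\|y\|\le r\}$, $\nu(f)=\int f\,d\nu$, and
\[
\alpha=d/\la,\qquad \eta=\sqrt{d/\la},\qquad \sigma=d/\sqrt\la .
\]

\section{Main results}\label{sec:main}

\subsection{Set-up}
As in~\cite{geois}, we rotate, rescale, and translate so that the instanton is the origin of $\R^d\times\R$ and
\[
p=\pi(D),\qquad \pi=\N\big((0_d,-1),\la^{-1}I_{d+1}\big).
\]

\begin{definition}[Uniformly regular events]\label{def:class}
A Borel set $D\subset\R^{d+1}$ belongs to $\Dk_k$ if there is a $C^k$ function $\phi$ on $V=\{\|x\|<1/M\}$ with the following properties.
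\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\phi(0)=0$ and $\nabla\phi(0)=0$. The matrix $H=I_d+\nabla^2\phi(0)$ satisfies $M^{-1}I_d\preceq H\preceq MI_d$, and $\|\nabla^j\phi\|\le M$ on $V$ for $3\le j\le k$.
\item For $x\in V$, we have $(x,t)\notin D$ if $t<\phi(x)$, and $(x,t)\in D$ if $\phi(x)\le t\le\phi(x)+1/M$.
\item Every $(x,t)\in D$ satisfies $\|x\|^2+(1+t)^2\ge1+M^{-1}\min(\|x\|^2,1)$.
\end{enumerate}
\end{definition}
Condition (ii) consists of the one-sidedness and strip conditions of~\cite{geois}, and (iii) plays the role of its local cap and no-return conditions. Up to the values of the constants, $\Dk_4$ is the class considered in the dilation regime of~\cite[Section~3]{geois}. Note that $\Dk_k\subseteq\Dk_4$.

\begin{assumption}[Range of dimensions]\label{ass}
We have $\sqrt\la\le d\le\alpha_0\la$, where $\alpha_0=\alpha_0(k,M)$ is sufficiently small.
\end{assumption}
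This assumption is in force throughout. It implies $d\ge1/\alpha_0$ and $\la\le d^2$. We may therefore take $d$ and $\la$ to be large, and $e^{-cd}$ to be smaller than any fixed power of $1/\la$.

\begin{definition}[Methods with $R$ rounds]
An \emph{$(R,N)$-method} is a randomized algorithm that is given $d,\la,k,M,H$. In each of $R$ rounds it submits at most $N\ge1$ points, chosen using the answers from earlier rounds, and learns which of them lie in $D$. It then outputs an estimate $\hat p\geq0$.
\end{definition}
For example, GeoIS with $N$ samples is a $(1,N)$-method.

\subsection{Log-weights and the cumulant algorithm}
Let $\hat\phi(x)=\frac12x^\top\nabla^2\phi(0)x$, and let $X\sim\N(0,(\la H)^{-1})$ be the tangential part of a GeoIS sample. Define the log-weight
\begin{equation}\label{L}
L(x)=\la\hat\phi(x)+\log\frac{\bar\Phi(\sqrt\la(1+\phi(x)))}{\bar\Phi(\sqrt\la)} .
\end{equation}
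Integrating over $t$ shows that, for every Borel set $A\subseteq V$,
\begin{equation}\label{marginal}
\pi\{(x,t):x\in A,\ t\ge\phi(x)\}=\psorm\,\E\big[e^{L(X)}\1_A(X)\big].
\end{equation}
When $D$ is an epigraph, $\psorm e^{L(X)}$ is the conditional expectation of the GeoIS importance weight given $X$.

Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,9]$ and to $0$ on $[16,\infty)$. Set $\Omega(y)=\chi(\|y\|^2/\alpha)$, so that $\Omega=1$ on $\us_{3\eta}$ and $\Omega=0$ outside $\us_{4\eta}$. This cutoff affects a given sample below with probability at most $e^{-2d}$.

\begin{algorithm}[H]
\caption{Cumulant GeoIS}\label{alg:cum}
\begin{algorithmic}[1]
\State Draw $X_1,\dots,X_n$ independently from $\N(0,(\la H)^{-1})$.
\State Compute $L_i=\Omega(H^{1/2}X_i)L(X_i)$ to within $1/\la$, with $L_i=0$ where the cutoff vanishes.
\State Let $\hat\kappa_1$ be the sample mean of the $L_i$ and $\hat\mu_j=\frac1n\sum_i(L_i-\hat\kappa_1)^j$.
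\State Set $\hat\kappa_2=\hat\mu_2$, $\hat\kappa_3=\hat\mu_3$, and $\hat\kappa_4=\hat\mu_4-3\hat\mu_2^2$.
\State \Return $\hat p^{(m)}=\psorm\exp\big(\sum_{j=1}^m\hat\kappa_j/j!\big)$, for $m=2$ or $m=4$.
\end{algorithmic}
\end{algorithm}
Step 2 requires the height $\phi(X_i)$. By Lemma~\ref{lma:g}(d), a vertical grid of $C\la^2$ membership tests is enough, so Algorithm~\ref{alg:cum} is a $(1,C\la^2n)$-method. Alternatively, bisection uses $\mathcal O(\log\la)$ tests per sample, with no communication between samples.

\subsection{Error guarantees and lower bounds}

\begin{theorem}[Cumulant GeoIS]\label{thm:cum}
Under Assumption~\ref{ass}, for every $D\in\Dk_4$ and $n\ge1$,
\[
\Big(\E\log^2\frac{\hat p^{(2)}}p\Big)^{1/2}\lesssim\frac{d^3}{\la^2}+\frac{d^2/\la}{\sqrt n},
\qquad
\Big(\E\log^2\frac{\hat p^{(4)}}p\Big)^{1/2}\lesssim\frac{d^4}{\la^3}+\frac{(d^2/\la)^2}{\sqrt n}.
\]
\end{theorem}

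In the next two theorems $R\ge1$ is arbitrary, the constants do not depend on $R$, and
\[
q=(k-1)^{R-1}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass}, there are $(R,N)$-methods with the following guarantees. Each holds for every $D\in\Dk_k$ with probability at least $1-16/\la$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $N\le\la^C$ and $|\log(\hat p/p)|\le\la\,(Cd/\la)^{kq}+1/\la$.
\item $N\le\la^C\exp\big(\la\,(Cd/\la)^{2q}\big)$ and $|\log(\hat p/p)|\le1/\la$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass}, suppose that
\begin{equation}\label{budget}
\log(2N)\le\la\,(cd/\la)^{2q}.
\end{equation}
Then for every $(R,N)$-method there is an event $D\in\Dk_k$ with $H=I_d$ such that
\[
\Pp\Big(|\log(\hat p/p)|>\la\,(cd/\la)^{kq}\Big)\ge0.45 .
\]
The event is the epigraph of a function $\phi\in C^\infty(\R^d)$. The conclusion remains true if a query at $(x,t)$ returns $\phi(x)$ and all derivatives of $\phi$ at $x$.
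\end{theorem}

Averaging importance weights fails much earlier than Theorem~\ref{thm:lower} requires.

\begin{proposition}[Failure of averaging]\label{prop:avg}
Under Assumption~\ref{ass}, let $\hat\pi$ be any proposal density chosen using only $d,\la,k,M,H$. Let $\hat p_N=\frac1N\sum_i\1_D(U_i)\pi(U_i)/\hat\pi(U_i)$, where $U_1,\dots,U_N$ are independent draws from $\hat\pi$. If $\log(2N)\le cd^2/\la$, then $\Pp(\hat p_N<p/2)\ge0.7$ for some $D\in\Dk_k$.
\end{proposition}

\section{Interpreting the guarantees in two regimes}\label{sec:regimes}
Call a method \emph{accurate} if, for every $D\in\Dk_k$, it gives $|\log(\hat p/p)|\le1/10$ with probability at least $2/3$.

\paragraph*{Fixed number of rounds.}
Let $N_R$ be the least $N$ for which an accurate $(R,N)$-method exists. Fix $R$ and let $\la\to\infty$ under Assumption~\ref{ass}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{dichotomy}
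\begin{aligned}
d\ll\la^{1-1/(kq)}&\quad\Longrightarrow\quad N_R\le\la^C,\\
d\gg\la^{1-1/(kq)}&\quad\Longrightarrow\quad \log N_R\asymp_R\la\,(d/\la)^{2q}.
\end{aligned}
\end{equation}
The transition is abrupt, since in the second case $\log N_R\gg\la^{1-2/k}\ge\sqrt\la$. For $k=4$, the first three cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
rounds & error at polynomial cost & threshold for $d$ & $\log N_R$ above the threshold\\\hline
$1$ & $d^4/\la^3$ & $\la^{3/4}$ & $d^2/\la$\\
$2$ & $d^{12}/\la^{11}+1/\la$ & $\la^{11/12}$ & $d^6/\la^5$\\
$3$ & $d^{36}/\la^{35}+1/\la$ & $\la^{35/36}$ & $d^{18}/\la^{17}$
\end{tabular}
\end{center}
Algorithm~\ref{alg:cum} attains the threshold in the first row. For example, at $d\asymp\la^{0.7}$ it has vanishing relative error once $n\gg\la^{1.6}$, whereas GeoIS needs $\exp(c\la^{0.4})$ samples in the worst case.

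\paragraph*{Growing number of rounds.}
Fix a budget $\la^C\le N\le\frac12e^{\sqrt\la}$, with $C$ as in Theorem~\ref{thm:upper}. The least number of rounds of an accurate method is then
\begin{equation}\label{rounds}
R^*=\log_{k-1}\frac{\log\la}{\log(\la/d)}+\mathcal O(1).
\end{equation}
Indeed, by Theorem~\ref{thm:upper}(a) it suffices that $\la(C\alpha)^{kq}\le1/20$. By Theorem~\ref{thm:lower}, it is necessary that $\la(c\alpha)^{kq}\le1/10$ or $\la(c\alpha)^{2q}<\sqrt\la$, and either implies $(c\alpha)^{kq}\le1/\la$. Taking logarithms twice gives~\eqref{rounds}. For $d=\lfloor\alpha_0\la\rfloor$ we obtain $R^*=\log_{k-1}\log\la+\mathcal O(1)$.

\section{Proof of Theorem~\ref{thm:cum}}\label{sec:cum}

\subsection{Set-up}
We use two standard tools. The first is the Chernoff bound
\begin{equation}\label{chi}
\Pp(\chi_n^2\ge z)\le\exp\big(-\tfrac z2+\tfrac n2\log\tfrac{ez}n\big),\qquad z\ge n.
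\end{equation}
The second concerns $\nu\propto e^{-\la f}$, where $\nabla^2f$ is bounded and $\nabla^2f\succeq\rho I_d$ with $\rho>0$; see~\cite{BGL}. Such a measure is the unique invariant law of $dZ=-\nabla f(Z)\,dt+\sqrt{2/\la}\,dB$. Moreover, every $1$-Lipschitz function $F$ satisfies
\begin{equation}\label{conc}
\Var_\nu(F)\le(\rho\la)^{-1},\qquad \nu\big(|F-\nu(F)|\ge s\big)\le2e^{-\rho\la s^2/2}.
\end{equation}

Define
\[
\psi(a)=-\frac1\la\log\frac{\bar\Phi(\sqrt\la(1+a))}{\bar\Phi(\sqrt\la)} .
\]
The substitution $t=a+s/\la$ in $\int_a^\infty e^{-\la(1+t)^2/2}dt$ gives
\begin{equation}\label{psi}
\psi(a)=a+\frac{a^2}2+\frac{\omega(a)}\la,\qquad
\omega(a)=-\log\frac{\int_0^\infty e^{-(1+a)s-s^2/(2\la)}ds}{\int_0^\infty e^{-s-s^2/(2\la)}ds}.
\end{equation}
On $[-\frac12,\frac12]$, the function $\omega$ is increasing, vanishes at $0$, and has derivatives of each order bounded uniformly in $\la\ge1$. In particular, $\psi'\ge1/2$ there.

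From now on $Y\sim\N(0,\la^{-1}I_d)$. With $x=H^{-1/2}y$, set
\[
g_0(y)=\psi(\phi(x))-\hat\phi(x),\qquad g=\Omega g_0,\qquad K(\beta)=\log\E e^{-\beta\la g(Y)},
\]
where $g$ is extended by zero to $\R^d$. Before rounding, the $L_i$ of Algorithm~\ref{alg:cum} are independent copies of $-\la g(Y)$. Their cumulants are $\kappa_j=K^{(j)}(0)$.

\begin{lemma}[Reduction to a Gaussian integral]\label{lma:g}
Let $D\in\Dk_k$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $g=g_3+g_4$, where $g_3$ is odd and, on all of $\R^d$,
\[
\|\nabla^jg_3\|\lesssim\eta^{3-j},\qquad\|\nabla^jg_4\|\lesssim\eta^{4-j},\qquad0\le j\le4.
\]
In particular, $|g|\le1$, $\|\nabla g\|\le\gamma:=C\alpha$, and $\|\nabla^2g\|\le1/4$.
\item On $\us_{3\eta}$, we have $\|\nabla^jg\|\lesssim1$ for $0\le j\le k$.
\item $|\log(p/\psorm)-K(1)|\le e^{-d/2}$.
\item For any $y$ and $0<\xi\le1$, one batch of $C/\xi$ membership tests determines $g(y)$ to within $\xi$.
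\end{enumerate}
\end{lemma}
See Appendix~\ref{app} for the proof.

\subsection{The cumulant remainder}
\begin{proposition}\label{prop:rem}
For $D\in\Dk_4$,
\[
|\kappa_3|+|\kappa_4|\lesssim\frac{d^3}{\la^2},\qquad
\Big|K(1)-\sum_{j=1}^4\frac{\kappa_j}{j!}\Big|\lesssim\frac{d^4}{\la^3}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a Langevin representation.}
For $\beta\in[0,1]$, let $\nu_\beta\propto\exp(-\la[\|y\|^2/2+\beta g(y)])$. Then $K'(\beta)=-\la\nu_\beta(g)$. Let $(Y_t)_{t\in\R}$ be the stationary solution of $dY_t=-Y_t\,dt+\sqrt{2/\la}\,dB_t$. Since $\|\nabla^2g\|\le1/4$, the equation
\begin{equation}\label{u}
u_t=-\beta\int_{-\infty}^te^{-(t-s)}\nabla g(Y_s+u_s)\,ds
\end{equation}
has a unique bounded continuous solution, and $\|u_t\|\lesssim\beta\eta^2$. As a limit of Picard iterates, $u$ is adapted and jointly stationary with $Y$. The process $Y+u$ solves the Langevin equation for $\nu_\beta$, so
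\begin{equation}\label{Kprime}
K'(\beta)=-\la\,\E g(Y_0+u_0).
\end{equation}

\emph{Step 2: a holomorphic model.}
For $\zeta\in\mathbb C$ and $v\in\mathbb C^d$, define
\[
T_\zeta(y;v)=\sum_{j=0}^3\frac1{j!}\nabla^j(g_3+\zeta g_4)(y)[v^{\otimes j}].
\]
Extending a real $j$-linear form to $\mathbb C^d$ increases its norm by a factor of at most $2^j$. Thus for $|\zeta|<1/\eta$ and $\|v\|\le\eta$, Lemma~\ref{lma:g}(a) gives
\[
|T_\zeta|\le C_*\eta^3,\qquad\|\nabla_vT_\zeta\|\le C_*\eta^2,\qquad\|\nabla_v^2T_\zeta\|\le C_*\eta .
\]
Let $|\beta|<1/(2C_*\eta)$, with $\beta$ now complex. Consider the equation
\begin{equation}\label{v}
v_t=-\beta\int_{-\infty}^te^{-(t-s)}\nabla_vT_\zeta(Y_s;v_s)\,ds .
\end{equation}
Its right side maps the continuous paths with $\sup_t\|v_t\|\le\eta$ into themselves, and is a $\frac12$-contraction. There is therefore a unique solution among these paths, and $\|v_t\|\le C_*|\beta|\eta^2$. The Picard iterates started from $0$ are polynomials in $(\beta,\zeta)$. They converge uniformly in $(\beta,\zeta)$ and in the path $Y$. Hence
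\[
F(\beta,\zeta):=\E\,T_\zeta(Y_0;v_0)=\sum_{j\ge0}a_j(\zeta)\beta^j
\]
is holomorphic and bounded by $C_*\eta^3$ on this polydisc. By Cauchy's estimate,
\begin{equation}\label{cauchy}
|a_j(\zeta)|\le C_*\eta^3(2C_*\eta)^j,\qquad|\zeta|<1/\eta .
\end{equation}

\emph{Step 3: parity.}
Since $g_3$ is odd, $T_0(-y;-v)=-T_0(y;v)$. So when $\zeta=0$, if $v$ solves~\eqref{v} for $(Y,\beta)$, then $-v$ solves it for $(-Y,-\beta)$. The processes $Y$ and $-Y$ have the same law, so $F(-\beta,0)=-F(\beta,0)$. Thus $a_j(0)=0$ for even $j$. For these $j$, the Schwarz lemma on the disc $|\zeta|<1/\eta$ improves~\eqref{cauchy} at $\zeta=1$ by a factor $\eta$. Since $2C_*\eta\le1/2$, we obtain
\begin{equation}\label{coeffs}
|a_2(1)|+|a_3(1)|\lesssim\eta^6,\qquad
\Big|\sum_{j\ge4}a_j(1)\beta^j\Big|\lesssim\eta^8\beta^4,\qquad\beta\in[0,1].
\end{equation}

\emph{Step 4: comparison.}
Take $\zeta=1$ and $\beta\in[0,1]$. Then $v$ is real, and $T_1(y;\cdot)$ is the cubic Taylor polynomial of $g$ at $y$. Let $w_t=1+\eta^{-1}\1\{\|Y_t\|>2\eta\}$. By Lemma~\ref{lma:g}(a) and (b), $\|\nabla^4g\|\lesssim w_t$ within distance $\eta$ of $Y_t$. By~\eqref{chi}, $\E w_t\le1+\eta^{-1}e^{-0.8d}\le2$. Taylor's theorem gives
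\[
\|\nabla g(Y_t+v_t)-\nabla_vT_1(Y_t;v_t)\|\lesssim w_t(\beta\eta^2)^3,\qquad
|g(Y_t+v_t)-T_1(Y_t;v_t)|\lesssim w_t(\beta\eta^2)^4 .
\]
Subtract~\eqref{v} from~\eqref{u} and use the stationarity of $(Y,u,v)$. This yields
\[
\E\|u_0-v_0\|\le\tfrac14\E\|u_0-v_0\|+C\beta^4\eta^6,
\]
so $\E\|u_0-v_0\|\lesssim\beta^4\eta^6$. Since $\|\nabla g\|\lesssim\eta^2$, it follows that $|\E g(Y_0+u_0)-F(\beta,1)|\lesssim\beta^4\eta^8$. Together with~\eqref{Kprime} and~\eqref{coeffs}, this proves
\begin{equation}\label{final-K}
\Big|K'(\beta)+\la\sum_{j=0}^3a_j(1)\beta^j\Big|\lesssim\la\eta^8\beta^4,\qquad\beta\in[0,1].
\end{equation}
The function $K$ is smooth because $g$ is bounded. Letting $\beta\downarrow0$ in~\eqref{final-K} therefore identifies $\kappa_{j+1}=-\la\,j!\,a_j(1)$ for $j\le3$. The first claim follows from~\eqref{coeffs} and $\la\eta^6=d^3/\la^2$. The second follows by integrating~\eqref{final-K}, since $\la\eta^8=d^4/\la^3$.
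\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:cum}.}
Suppose first that the $L_i$ are exact. Since $\|\nabla g\|\lesssim\alpha$ and $\sqrt\la\,\alpha=\sigma$, inequality~\eqref{conc} shows that $Z_i=(L_i-\kappa_1)/\sigma$ has bounded moments of every fixed order. By the Marcinkiewicz--Zygmund inequality, each average $\frac1n\sum_iZ_i^l$, $l\le4$, is within $Cn^{-1/2}$ of its mean in $L^8$. For $j=2,3,4$, the quantity $\hat\kappa_j/\sigma^j$ is a fixed polynomial of degree at most four in these averages, and $\kappa_j/\sigma^j$ is the same polynomial in their means. H\"older's inequality gives $\|\hat\kappa_j-\kappa_j\|_{L^2}\lesssim\sigma^j/\sqrt n$. The same bound clearly holds for $j=1$.

Changing each $L_i$ by at most $1/\la$ changes $\hat\kappa_j$ by $\mathcal O(\sigma^{j-1}/\la)$ in $L^2$. Since $\sigma\ge1$, we have
\[
e^{-d/2}\le\sigma/\la\le d^3/\la^2,\qquad e^{-d/2}\le\sigma^3/\la\le d^4/\la^3.
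\]
The theorem now follows from Lemma~\ref{lma:g}(c) and Proposition~\ref{prop:rem}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We first describe a sequential simulation of a nearly perfect importance sampler. We then approximate the whole simulation in $R$ rounds. Throughout, $\tau=\la^{-3}$.

\subsection{Set-up}
Let $B$ be a standard Brownian motion in $\R^d$. For $t\in[0,1]$, write $\theta=\sqrt{1-t}$ and define
\[
U(t,x)=-\la^{-1}\log\E e^{-\la g(x+\theta Y)},\qquad
\nu_{t,x}(dz)\propto e^{-\la[\|z\|^2/2+g(x+\theta z)]}dz.
\]
The F\"ollmer drift is
\[
u^*(t,x)=-\nabla U(t,x)=-\int\nabla g(x+\theta z)\,\nu_{t,x}(dz),
\]
so $\|u^*\|\le\gamma$. Its derivative in $x$ is $-\nu_{t,x}(\nabla^2g)+\la\Cov_{\nu_{t,x}}(\nabla g)$, which has norm at most $1$ by~\eqref{conc}. Integration by parts gives $\nu_{t,x}(z\cdot(z+\theta\nabla g))=\alpha$, and hence $\nu_{t,x}(\|z\|)\le1$. The derivative of $u^*$ in $\theta$ therefore has norm at most $\frac14+2\la\gamma^2\le\la$. Thus
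\begin{equation}\label{ulip}
\|u^*(t,x)-u^*(s,x')\|\le\|x-x'\|+\la\sqrt{|t-s|}.
\end{equation}

For a bounded adapted drift $u$, let $X_t=\int_0^tu_s\,ds+\la^{-1/2}B_t$ and $e_t=u^*(t,X_t)-u_t$. Define the weight $W$ by
\[
\log W=-\la g(X_1)-\sqrt\la\int_0^1u_t\cdot dB_t-\frac\la2\int_0^1\|u_t\|^2dt .
\]
We have $\partial_tU+\frac1{2\la}\Delta U=\frac12\|\nabla U\|^2$, with $U(1,\cdot)=g$ and $U(0,0)=-K(1)/\la$. It\^o's formula gives
\begin{equation}\label{ito}
\log W=K(1)+\sqrt\la\int_0^1e_t\cdot dB_t-\frac\la2\int_0^1\|e_t\|^2dt .
\end{equation}
The choice $u=0$ recovers the log-weights of Algorithm~\ref{alg:cum}.

\subsection{The simulation and its replays}
Let $h=\lceil\la\rceil^{-8}$, $J=h^{-2}$, $t_i=ih$, and $\theta_i=\sqrt{1-t_i}$. The \emph{noise} consists of $B$ and independent standard Gaussian vectors $\xi_{ijl}$. A \emph{run} builds a piecewise constant drift as follows. At each time $t_i<1$, start $J$ chains at $z_{ij0}=0$, $1\le j\le J$. For $0\le l\le J$, form the point $y_{ijl}$, receive an \emph{answer} $a_{ijl}\in\us_\gamma$, and update:
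\begin{equation}\label{run}
y_{ijl}=X_{t_i}+\theta_iz_{ijl},\qquad
z_{ij,l+1}=(1-h)z_{ijl}-h\theta_ia_{ijl}+\sqrt{2h/\la}\,\xi_{ijl}.
\end{equation}
Then set $u_t=-\frac1J\sum_ja_{ijJ}$ for $t\in[t_i,t_{i+1})$. We call the $y_{ijl}$ and $X_1$ the \emph{points} of the run.

These updates are linear in the answers, which gives the following stability property.
\begin{equation}\label{stable}
\parbox{0.85\textwidth}{If two runs share their noise and corresponding answers differ by at most $\Delta/2$, then their $z_{ijl}$, $u_t$, and $X_t$ differ by at most $\Delta/2$, and their points by at most $\Delta$.}
\end{equation}
The \emph{exact run} uses $a_{ijl}=\nabla g(y_{ijl})$, so its chains are Langevin chains for $\nu_{t_i,X_{t_i}}$. \emph{Run $0$} uses $a_{ijl}=0$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Accuracy of the exact run]\label{lma:exact}
There is an event $\mathcal G$ with $\Pp(\mathcal G^c)\le e^{-d/2}$ on which all points of run $0$ lie in $\us_{2\eta}$, and the exact run satisfies $\|e_t\|\le3\tau$ for all $t<1$.
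\end{lemma}

\begin{lemma}[Local models]\label{lma:model}
For $z\in\us_{5\eta/2}$, one deterministic batch of $\la^C$ membership tests yields a polynomial $P_z$ such that, for a constant $A$ and all $y\in\us_{3\eta}$,
\[
|P_z(y)-g(y)|\le A\|y-z\|^k+\tau,\qquad\|\nabla P_z(y)-\nabla g(y)\|\le A\|y-z\|^{k-1}+\tau .
\]
\end{lemma}
For $z\notin\us_{5\eta/2}$, set $P_z=0$. The algorithm draws the noise and computes run $0$. In round $r\ge1$ it obtains $P_z$ for every point $z$ of run $r-1$, using $\la^C$ tests in all. It then computes \emph{run $r$} with the same noise and no further tests. The answer at $y^{(r)}_{ijl}$ is the projection onto $\us_\gamma$ of $\nabla P_z(y^{(r)}_{ijl})$, where $z=y^{(r-1)}_{ijl}$.

By induction on $r$, the points and answers with index $i$ depend on $B$ only up to time $t_i$. Each drift $u^{(r)}$ is therefore adapted to the filtration generated by $B$ and all the $\xi_{ijl}$. So~\eqref{ito} applies to every run, and $\|e^{(r)}_t\|\le2\gamma$ always.

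\begin{lemma}[Convergence of the replays]\label{lma:newton}
Let $\delta_r=\max\{(C\alpha)^{(k-1)^r},16\tau\}$. On $\mathcal G$, run $r$ has all its points in $\us_{5\eta/2}$, its endpoint is within $\delta_r/2$ of that of the exact run, and $\|e_t^{(r)}\|\le2\delta_r$ for all $t<1$.
\end{lemma}
\begin{proof}
Comparing with run $0$ by~\eqref{stable}, all points have norm at most $2\eta+2\gamma\le5\eta/2$. Let $\Delta_r$ be twice the largest difference between corresponding answers in run $r$ and the exact run. Then $\Delta_r\le4\gamma$. Corresponding points of runs $r$ and $r-1$ are within $\Delta_r+\Delta_{r-1}$ of each other. Projection onto $\us_\gamma$ does not increase the distance to $\nabla g$. Lemma~\ref{lma:model} and $\|\nabla^2g\|\le1/4$ thus give
\[
\Delta_r/2\le A(\Delta_r+\Delta_{r-1})^{k-1}+\tau+\Delta_r/4 .
\]
Since $\Delta_r\le4\gamma$ is small, the term in $\Delta_r^{k-1}$ can be absorbed on the left. This leaves $\Delta_r\le2^{k+1}A\Delta_{r-1}^{k-1}+8\tau$. Choose $C_1\ge1$ with $C_1^{k-2}\ge2^{k+2}A$. Then
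\[
C_1\Delta_r\le\max\{(C_1\Delta_{r-1})^{k-1},\,16C_1\tau\}.
\]
As $\Delta_0\lesssim\alpha$, induction gives $\Delta_r\le\delta_r$. Finally, \eqref{stable}, \eqref{ulip}, and Lemma~\ref{lma:exact} give $\|e^{(r)}_t\|\le\delta_r+3\tau\le2\delta_r$.
\end{proof}

\subsection{Completing the proof}
\paragraph{Part (a): averaging log-weights.}
After round $R$, let $\tilde g$ be $P_z(X_1^{(R)})$ with $z=X_1^{(R-1)}$, projected onto $[-1,1]$. Set
\[
\Xi=-\la\tilde g-\frac\la2\int_0^1\|u^{(R)}_t\|^2dt .
\]
On $\mathcal G$ we have $\|X_1^{(R)}-X_1^{(R-1)}\|\le\delta_{R-1}$, so $|\tilde g-g(X_1^{(R)})|\le A\delta_{R-1}^k+\tau$. Take expectations in~\eqref{ito} for run $R$. The stochastic integrals have mean zero, so
\[
|\E\Xi-K(1)|\le\la(A\delta_{R-1}^k+\tau)+2\la\delta_R^2+3\la\Pp(\mathcal G^c)\le\la(C\alpha)^{kq}+C\la^{-2}.
\]
The last step uses $2(k-1)\ge k$. Run $\lceil\la\rceil^5$ independent copies in parallel and let $\bar\Xi$ be their average. Since $|\Xi|\le2\la$, Chebyshev's inequality gives $|\bar\Xi-\E\Xi|\le1/(2\la)$ with probability at least $1-16/\la$. By Lemma~\ref{lma:g}(c), $\hat p=\psorm e^{\bar\Xi}$ satisfies (a).

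\paragraph{Part (b): averaging weights.}
Let $W$ be the weight of run $R-1$. Use round $R$ to evaluate $g(X_1^{(R-1)})$ to within $\tau$, which determines $W$ up to a factor $e^{\pm\la\tau}$. By~\eqref{ito}, $\mathcal E=We^{-K(1)}$ is a stochastic exponential with a bounded integrand, so $\E\mathcal E=1$. For the same reason, both
\[
\mathcal E^2\exp\Big(-\la\int_0^1\|e_t\|^2dt\Big)\quad\text{and}\quad\mathcal E^4\exp\Big(-6\la\int_0^1\|e_t\|^2dt\Big)
\]
have mean one. Use the first identity on $\mathcal G$, and the second with Cauchy--Schwarz on $\mathcal G^c$. Since $\la\gamma^2\lesssim\alpha d$, we get
\[
\E\mathcal E^2\le e^{4\la\delta_{R-1}^2}+e^{12\la\gamma^2-d/4}\le e^{4\la\delta_{R-1}^2}+1.
\]
The average of $\lceil\la^3e^{4\la\delta_{R-1}^2}\rceil$ independent copies of $\mathcal E$ is thus within $1/(4\la)$ of $1$ with probability at least $1-16/\la$. Taking $\hat p$ to be $\psorm$ times the average of the computed weights proves (b).\qed

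\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The boundary will contain $R$ hidden directions. Its cubic term pushes the conditional law a distance of order $d/\la$ along the first. Only there does the boundary reveal the second direction, along which it pushes the law again, and so on. The last term changes $p$, and $R$ rounds do not reach it.

\subsection{The events}
Let $b>0$ be a small constant, and set
\[
b_r=2^{-r}b,\qquad s_1=b\alpha/8,\qquad s_{r+1}=b_rs_r^{k-1}/8 .
\]
Since $\sum_r(k-1)^{-r}\log(8/b_r)<\infty$, we have $s_R\ge(c_1\alpha)^q$ for a constant $c_1>0$. Also $q\ge R$. Let $\Lambda=10^5$. If $c$ is small enough, then~\eqref{budget} gives
\begin{equation}\label{scales}
\la s_R^2\ge\Lambda R\log(2N),\qquad b_Rs_R^k\ge4(c\alpha)^{kq}.
\end{equation}
In particular,
\begin{equation}\label{small}
e^{-d}\le\la^{-1/2}\le s_R/100 .
\end{equation}
As $1/d\le\la^{-1/2}\le s_R\le2^{-R}$, we also have $R\le d/2$.

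Let $v_1,\dots,v_R$ be orthonormal. Write $x_r=v_r\cdot x$, and let $\partial_r$ be the derivative along $v_r$. Fix a smooth $S:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
\begin{align*}
G_0(x)&=-b\,x_1\|x\|^2\chi(\|x\|^2),\\
G_r(x)&=-b_rs_r^k\,S(x_r/s_r)\sin(x_{r+1}/s_r)\,\Omega(x),\qquad1\le r<R,\\
G_R(x)&=-b_Rs_R^k\,S(x_R/s_R)\,\Omega(x).
\end{align*}
For $1\le r\le R+1$, set
\[
G^{[r]}=G_0+\dots+G_{r-1},\qquad\phi^{[r]}=\psi^{-1}\circ G^{[r]},\qquad D^{[r]}=\{(x,t):t\ge\phi^{[r]}(x)\}.
\]
For $r\le R$, the event $D^{[r]}$ depends only on $v_1,\dots,v_r$.

We check that these events lie in $\Dk_k$. We have $\|\nabla^j\Omega\|\lesssim\eta^{-j}\le s_r^{-j}$, so $\|\nabla^jG_r\|\lesssim b_rs_r^{k-j}\le b_r$ for $r\ge1$ and $0\le j\le k$. Also $\|\nabla^jG_0\|\lesssim b$. Hence $\|\nabla^jG^{[r]}\|\le Cb$, uniformly in $R$. By~\eqref{psi}, $\psi^{-1}$ is defined on $[-\frac14,\frac14]$, vanishes at $0$, and has bounded derivatives. For small $b$, all derivatives of $G^{[r]}$ and $\phi^{[r]}$ of orders $0,\dots,k$ therefore have norm at most $1/10$.

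Near the origin, $G^{[r]}$ is a homogeneous cubic. Thus $H=I_d$ and condition (i) holds. Condition (ii) is immediate. For $t\ge\phi^{[r]}(x)\ge-\|x\|^2/20$, we have $\|x\|^2+(1+t)^2\ge1+\|x\|^2+2t\ge1+\|x\|^2/2$, which gives (iii). Finally, by the definition of $\psi$,
\begin{equation}\label{exactp}
\pi(D^{[r]})=\bar\Phi(\sqrt\la)\,\E e^{-\la G^{[r]}(Y)} .
\end{equation}

\subsection{Location of the conditional law}
Write $G=G^{[R]}$. Let $\nu\propto\exp(-\la[\|x\|^2/2+G(x)])$, the law of $x$ under $\pi$ conditioned on $D^{[R]}$.

\begin{lemma}\label{lma:loc}
The set $E=\{x\in\us_{3\eta}:x_R\ge s_R\}$ satisfies $\nu(E)\ge0.9$.
\end{lemma}
\begin{proof}
Inequality~\eqref{conc} applies with $\rho=0.9$. Integration by parts gives
\[
\nu\big(\|x\|^2+x\cdot\nabla G\big)=\alpha,\qquad\mu_r:=\nu(x_r)=-\nu(\partial_rG).
\]
Since $|x\cdot\nabla G|\le\|x\|^2/10$, we have $\alpha/1.1\le\nu(\|x\|^2)\le\alpha/0.9$. By the variance bound in~\eqref{conc}, $0.9\eta\le\nu(\|x\|)\le1.1\eta$. Write $\us=\us_{3\eta}$. The tail bound in~\eqref{conc} now gives
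\[
\nu(\us^c)\le e^{-d},\qquad\nu(\|x\|^2\1_\us)\ge\alpha/2 .
\]
By~\eqref{small}, the complement of $\us$ contributes at most $s_r/100$ in absolute value to $\nu(\partial_rG)$. Moreover, each $x_r$ has standard deviation at most $s_r/50$.

We prove by induction that $\mu_r\ge2s_r$. On $\us$ both cutoffs equal one, and $|\partial_rG_r|\le Cb_rs_r^{k-1}\le s_r/100$ for $1\le r<R$. For $r=1$ this gives $-\partial_1G\ge b\|x\|^2-s_1/100$ on $\us$. Hence $\mu_1\ge b\alpha/2-s_1/50\ge2s_1$.

Let $2\le r\le R$. On $\us$, up to an error of at most $s_r/100$,
\[
-\partial_rG=8s_r\,S(x_{r-1}/s_{r-1})\cos(x_r/s_{r-1})+2bx_1x_r,
\]
and $|2bx_1x_r|\le|x_r|/20$. Therefore
\[
|\mu_r-8s_rI|\le\frac{|\mu_r|+s_r}{10},\qquad I:=\nu\big(\1_\us\,S(x_{r-1}/s_{r-1})\cos(x_r/s_{r-1})\big).
\]
Since $|I|\le1$, we get $|\mu_r|\le9s_r$, and then $\mu_r\ge8s_rI-s_r$. By the induction hypothesis and Chebyshev's inequality, with probability at least $0.9$ we have
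\[
x\in\us,\qquad x_{r-1}\ge s_{r-1},\qquad|x_r|\le10s_r\le s_{r-1}/2 .
\]
So $I\ge0.9\cos(1/2)-0.1>1/2$, and $\mu_r\ge3s_r$. This completes the induction. Chebyshev's inequality for $x_R$ proves the lemma.
\end{proof}

We have $-G_R\ge0$ everywhere and $-G_R=b_Rs_R^k$ on $E$. By~\eqref{exactp}, Jensen's inequality, and~\eqref{scales},
\begin{equation}\label{gap}
\log\frac{\pi(D^{[R+1]})}{\pi(D^{[R]})}=\log\nu(e^{-\la G_R})\ge0.9\la b_Rs_R^k>2\la(c\alpha)^{kq}.
\end{equation}

\subsection{Indistinguishability}
Choose $v_1,\dots,v_R$ as a uniformly random orthonormal frame, independent of the method's random seed. Consider an auxiliary execution in which round $r$ is answered according to $D^{[r]}$. In this execution, the queries of round $r$ are functions of the seed and of $v_1,\dots,v_{r-1}$.

Condition on these variables. Each $v_j$ with $j\ge r$ is then uniform on the unit sphere of a subspace of dimension $n=d-r+1\ge d/2$. For a uniform unit vector $v$ in $\R^n$ and any $\|e\|\le1$, we have $\Pp(v\cdot e\ge s)\le e^{-ns^2/2}$ for $s>0$~\cite[Lemma~2.2]{ball}. Thus every round-$r$ query $(x,t)$ with $\|x\|\le4\eta$ satisfies
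\[
\Pp(x_j\ge s_j/2)\le\exp\Big(-\frac d4\cdot\frac{s_j^2}{64\alpha}\Big)\le e^{-\la s_R^2/256},\qquad j\ge r.
\]
By~\eqref{scales}, $R^2Ne^{-\la s_R^2/256}\le0.1$. So with probability at least $0.9$, for every $r$, each query of round $r$ satisfies
\begin{equation}\label{miss}
\|x\|>4\eta\qquad\text{or}\qquad x_j<s_j/2\ \text{ for all }j\ge r .
\end{equation}
At such a query, $G_r,\dots,G_R$ vanish near $x$. The functions $\phi^{[r]}$, $\phi^{[R]}$, and $\phi^{[R+1]}$ then agree near $x$, along with all their derivatives. By induction on the rounds, the true executions on $D^{[R]}$ and $D^{[R+1]}$ both coincide with the auxiliary one, so they return the same $\hat p$.

By~\eqref{gap}, this $\hat p$ has logarithmic error greater than $\la(c\alpha)^{kq}$ for at least one of the two events. The two failure probabilities, averaged over the frame, thus sum to at least $0.9$. Some frame and one of its two events give failure probability at least $0.45$. This proves Theorem~\ref{thm:lower}.\qed

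\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Use the construction with $R=1$ and $D=D^{[1]}$. The samples are independent of $v_1$. By~\eqref{miss}, with probability at least $0.9$ none has its tangential part in $E$. Given $v_1$, the contribution to $\hat p_N$ of the samples outside $E\times\R$ has mean at most $p\,\nu(E^c)\le p/10$. By Markov's inequality, it is less than $p/2$ with probability at least $0.8$. So $\Pp(\hat p_N<p/2)\ge0.7$ on average over $v_1$, and hence for some $v_1$.
\end{proof}

\section{Conclusion and discussions}\label{sec:conclude}
For uniformly regular events with $\sqrt\la\le d\le\alpha_0\la$, we have located the dimension at which $R$ rounds of sampling stop being efficient, and found the exponential order of the cost beyond it. For one round and four derivatives, the threshold $\la^{3/4}$ is attained by the explicit formula~\eqref{intro-est}.

The results have several limits. Unlike GeoIS, the cumulant estimator has a bias that does not vanish as $n\to\infty$. The polynomial in Theorem~\ref{thm:upper} has a large degree, so that construction establishes what is possible and is not intended for direct use. The constants are not explicit, and $H$ is assumed bounded, which excludes the translation regime of~\cite{geois}. Finally, the lower bounds concern the worst case. Events with low intrinsic dimension, such as the diffusion example of~\cite{geois}, may be much easier. A practical two-round method that reaches $d\ll\la^{11/12}$ would be a natural next step.

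\appendix
\section{Proofs deferred from Sections~\ref{sec:cum} and~\ref{sec:upper}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lma:g}]
By~\eqref{psi}, $g_0=(\phi-\hat\phi)+\phi^2/2+\omega(\phi)/\la$, evaluated at $x=H^{-1/2}y$. Near the origin this gives $|g_0(y)|\le C\|y\|^3+C\|y\|^2/\la$. We can therefore fix a constant $r>0$ such that on $\us_r$,
\begin{equation}\label{r}
x\in V,\qquad|\phi(x)|\le1/(4M),\qquad|g_0(y)|\le\|y\|^2/4 .
\end{equation}
We take $\alpha_0$ small enough that $4\eta<r$.

\emph{Parts (a) and (b).} Let $Q(y)=\frac16\nabla^3\phi(0)[x^{\otimes3}]$, and set $g_3=\Omega Q$ and $g_4=\Omega(g_0-Q)$. On $\us_{4\eta}$ and for $j\le4$, the $j$th derivatives of $Q$, of $\phi-\hat\phi-Q$, and of $\phi$ are $\mathcal O(\eta^{3-j})$, $\mathcal O(\eta^{4-j})$, and $\mathcal O(\eta^{2-j})$, respectively. Those of $\omega(\phi)$ are also $\mathcal O(\eta^{2-j})$, and $1/\la\le\eta^2$. So the $j$th derivative of $g_0-Q$ is $\mathcal O(\eta^{4-j})$. Part (a) follows from $\|\nabla^j\Omega\|\lesssim\eta^{-j}$ and the product rule. Part (b) follows from the chain rule, because $g=g_0$ on $\us_{3\eta}$.

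\emph{Part (c).} Let $D'=\{(x,t):H^{1/2}x\in\us_r,\ t\ge\phi(x)\}$. By condition (ii), a point of the symmetric difference $D\triangle D'$ either lies in $D$ and has $\|H^{1/2}x\|>r$, or has $t\ge3/(4M)$. Using (iii) in the first case, it satisfies $\|x\|^2+(1+t)^2\ge1+c_2$ for a constant $c_2\in(0,1]$. By~\eqref{chi}, $\pi(D\triangle D')\le e^{-\la/2-c_2\la/4}$ when $\alpha_0$ is small. Since $\psorm\ge c\la^{-1/2}M^{-d/2}e^{-\la/2}$, we get $|p-\pi(D')|\le e^{-d}\psorm$.

By~\eqref{marginal}, $\pi(D')/\psorm=\E[e^{-\la g_0(Y)}\1_{\us_r}(Y)]$. This integrand agrees with $e^{-\la g(Y)}$ on $\us_{3\eta}$. By~\eqref{r}, both lie between $0$ and $e^{\la\|Y\|^2/4}$. Therefore~\eqref{chi} gives
\[
\Big|\frac{\pi(D')}{\psorm}-e^{K(1)}\Big|\le\E\big[e^{\la\|Y\|^2/4}\1\{\|Y\|>3\eta\}\big]=2^{d/2}\,\Pp(\chi_d^2>9d/2)\le e^{-0.6d}.
\]
Part (a) gives $K(1)\ge-C\la\eta^3=-C\eta d$. Dividing by $e^{K(1)}$ proves (c).

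\emph{Part (d).} Outside $\us_{4\eta}$ we have $g=0$. Inside, \eqref{r} and condition (ii) show that for $|t|\le1/(2M)$, the point $(x,t)$ lies in $D$ exactly when $t\ge\phi(x)$. A grid of spacing $c\xi$ on this segment determines $\phi(x)$ to within $c\xi$. Since $\psi$ is Lipschitz there and $\hat\phi$ is known, this determines $g(y)$ to within $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:exact}]
We take $\mathcal G$ to be the intersection of three events.

First, each point of run $0$ is a centered Gaussian vector with covariance at most $(1-h/2)^{-1}\la^{-1}I_d$. By~\eqref{chi}, it lies outside $\us_{2\eta}$ with probability at most $e^{-0.7d}$. There are at most $\la^C$ points.

Second, consider the exact run and condition on $X_{t_i}=x$. The $J$ chains at time $t_i$ are then independent and identically distributed. Couple one of them with the stationary Langevin diffusion $Z_s$ for $\nu_{t_i,x}$, driven by the same Gaussian increments. The map $z\mapsto(1-h)z-h\theta_i\nabla g(x+\theta_iz)$ is $(1-h/2)$-Lipschitz. The drift of $Z$ is $2$-Lipschitz, and $\E\|Z_s-Z_{lh}\|\le C\sqrt h$ for $s\in[lh,(l+1)h]$. Hence $\epsilon_l=\E\|z_{ijl}-Z_{lh}\|$ satisfies
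\[
\epsilon_0\le1,\qquad\epsilon_{l+1}\le(1-h/2)\epsilon_l+Ch^{3/2},
\]
and so $\epsilon_J\le C\sqrt h\le C\la^{-4}$. The conditional mean of $u_{t_i}$ is thus within $C\la^{-4}$ of $u^*(t_i,x)$. By Hoeffding's inequality, each coordinate of $u_{t_i}$ is within $\la^{-4}$ of its conditional mean, except with probability $2e^{-J\la^{-8}/2}\le2e^{-\la}$. Therefore $\|e_{t_i}\|\le(C+\sqrt d)\la^{-4}\le\tau$ for all $i$, except with probability $2dh^{-1}e^{-\la}$.

Third, by L\'evy's maximal inequality and~\eqref{chi}, we have $\|B_t-B_{t_i}\|\le\sqrt{\la h}$ for all $i$ and $t\in[t_i,t_{i+1}]$, except with probability $2h^{-1}e^{-\la/4}$.

The three failure probabilities sum to at most $e^{-d/2}$. On $\mathcal G$, for $t\in[t_i,t_{i+1})$, inequality~\eqref{ulip} gives $\|e_t\|\le\tau+h\gamma+\sqrt h+\la\sqrt h\le3\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:model}]
Let $s=\la^{-k-4}$. By Lemma~\ref{lma:g}(d), we can evaluate $g$ to within $s^k$ at all points $z+s\iota$, where $\iota$ is a multi-index of order at most $k-1$. There are at most $(d+1)^{k-1}$ such points, all in $\us_{3\eta}$, so one batch of $\la^C$ tests suffices.

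By Lemma~\ref{lma:g}(b), forward differences give each partial derivative of $g$ at $z$ of order $j\le k-1$ with error at most $Cs+2^js^{k-j}\le Cs$. The resulting tensors have operator-norm error at most $Csd^{k/2}\le\tau/3$. Let $P_z$ be the Taylor polynomial of degree $k-1$ formed from them. For $y\in\us_{3\eta}$, the segment from $z$ to $y$ lies in $\us_{3\eta}$ and has length at most one. Both bounds follow from Taylor's theorem and Lemma~\ref{lma:g}(b).
\end{proof}

\end{document}
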